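\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Oracle Posterior Contraction for Convex Penalties\\ with Cross-Gap Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected priors turn a convex penalty or constraint into a prior distribution, and gap-shrinkage priors were recently proposed to do so without an optimization step inside the sampler. For a general penalty and likelihood, neither construction is known to deliver the rate that makes the penalty attractive. In this article, we give a construction that does. It uses two primal--dual pairs and shrinks the duality gap between each primal variable and the dual variable of the other pair. Given any countable family of convex penalties, the resulting posterior contracts, at every parameter value, at the smallest Gaussian denoising risk in the family plus the cost of naming the penalty. This holds in every model with a quadratic Kullback--Leibler bound and the usual local tests. No entropy or prior mass condition needs to be checked, the likelihood is not tempered, and no logarithmic factor is lost. A multiscale version dispenses with identifiability at the price of one logarithm. After a smoothing step that preserves the rates, both priors have explicit densities that involve no optimization and no unknown normalizing function. We also show that the original gap-shrinkage prior with a Gaussian base can lose a factor of the order of the dimension, however large its shrinkage parameter is.
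\end{abstract}

\section{Introduction}
Convex regularization offers a single recipe for structured estimation. Sparsity, low rank, fusion along a graph and shape restrictions are all encoded by a convex function $g$. The quality of the encoding at a parameter $\theta_0$ is summarized by the error of the proximal mapping of $g$ in denoising $\theta_0$ from Gaussian noise. This error is well understood for many penalties \citep{chandrasekaran2012,amelunxen2014,oymak2016,bellec2018}. A Bayesian counterpart would be a prior, written down directly from $g$, whose whole posterior is as accurate. The obvious candidate, proportional to $\exp(-g)$, fails already for the lasso \citep{castillo2015}.

Projected priors are a more promising route. They apply the proximal mapping to a continuous latent variable, and so place mass on the low-dimensional sets that the penalty favors \citep{xu2023,xu2024}. Since every evaluation requires solving a convex program, \citet{duan2026} proposed to penalize the duality gap of the program instead. Their contraction theorem is conditional: the rate of the exact projected posterior is one of its hypotheses. Two questions remain. Which rate can a prior built from a general $g$ achieve? Can it be achieved with an explicit density, while the data choose the penalty level?

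Existing theory answers parts of these questions. The general theorems of \citet{ghosal2000} and \citet{ghosal2007} require a prior mass bound and a sieve of small entropy, which must be found anew for each prior. Fractional posteriors avoid the sieve by changing the likelihood \citep{zhang2006,bhattacharya2019}. \citet{gao2020} and \citet{belitser2019} obtain oracle inequalities in signal-plus-noise models whose structure is given by a list of linear subspaces. Projecting an unconstrained posterior is guaranteed to retain the unconstrained rate \citep{astfalck2018}. To our knowledge, no published result covers arbitrary convex penalties together with general likelihoods.

We construct the \emph{cross-gap prior} from penalties $g_j$ with weights $w_j$, and prove that
\[
\E_{\theta_0}\!\int\|\theta-\theta_0\|^2\,\Pi(d\theta\mid Y)\;\le\;
C\inf_j\Bigl\{\E\|\prox_{g_j}(\theta_0+\tau Z)-\theta_0\|^2+\tau^2\log\frac5{w_j}\Bigr\},
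\qquad \tau^2\asymp\frac1n,
\]
where $Z$ is standard Gaussian. The constant depends on the regularity of the model, but not on the dimension or the penalties. The right side is a Gaussian quantity even when the data are not Gaussian. For instance, in logistic regression over a ball, with covariates having only four moments, every bound on the denoising risk becomes a posterior contraction rate.

Several earlier ideas enter the construction. Weighting an imaginary data set by its own fitted likelihood gives the normalized maximum likelihood of \citet{shtarkov1987}. \citet{mourtada2023} studied it on convex sets, and \citet{miyaguchi2019} derived a prior that approximates its $\ell_1$-penalized form. \citet{chatterjee2014} used the law of a projection estimator as a prior in an admissibility proof. Imaginary samples also underlie the priors of \citet{perez2002} and \citet{cano2008}. Our construction takes two imaginary data sets and weights each by the fit to the other. This produces both the prior mass bound and the sieve. The final step from these to the posterior follows the square-root method of \citet{walker2007} and \citet{zhang2006}. Proofs are in the supplementary material.

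\section{Method}
\subsection{Projection, duality gap, and denoising risk}
A \emph{penalty} is a proper, lower semicontinuous, convex function $g:\R^p\to\R\cup\{+\infty\}$. This includes the indicator $I_C$ of a nonempty closed convex set, equal to $0$ on $C$ and $+\infty$ elsewhere. We write $\|\cdot\|$ for the Euclidean norm, $g^*$ for the Fenchel conjugate, and
\[
\prox_g(\beta)=\arg\min_z\Bigl\{\tfrac12\|\beta-z\|^2+g(z)\Bigr\},\qquad
G(\theta,u)=g(\theta)+g^*(u)-u^\top\theta .
\]
The duality gap $G$ is nonnegative, and it vanishes exactly when $\theta=\prox_g(\theta+u)$. We compare the \emph{denoising risk} and the \emph{posterior risk},
\[
R_g(\theta_0;\tau)=\E\|\prox_g(\theta_0+\tau Z)-\theta_0\|^2,\qquad
\cE(\theta_0)=\E_{\theta_0}\!\int\|\theta-\theta_0\|^2\,\Pi(d\theta\mid Y),
\]
where $Z\sim\mathrm N(0,I_p)$. By Markov's inequality, the expected posterior mass farther than $M\cE(\theta_0)^{1/2}$ from $\theta_0$ is at most $M^{-2}$.

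The gap-shrinkage prior of \citet{duan2026} is
\begin{equation}\label{eq:gap}
\Pi_0(\theta,u)\propto\exp\{-\alpha G(\theta,u)\}\,\pi_0^\beta(\theta+u).
\end{equation}
A large $\alpha$ keeps $\theta$ close to $\prox_g(\beta)$, where $\beta=\theta+u$. However, the volume of the small-gap region varies with $\beta$ and reweights the base prior $\pi_0^\beta$. In high dimension this effect can overwhelm the data.

\begin{proposition}\label{prop:fail}
Let $p\ge4$, $Y\sim\mathrm N(\theta_0,I_p)$, and $g=I_C$ with $C=\{(t,y)\in\R\times\R^{p-1}:\|y\|\le t/p\}$. Then $R_g(0;1)\le3$. Under \eqref{eq:gap} with $\pi_0^\beta=\mathrm N(0,s^2I_p)$, for all $\alpha\ge1$ and $s\ge1$, we have $\cE(0)\ge cp$, where $c>0$ is universal.
\end{proposition}

\subsection{Cross-gap prior}
Let $(g_j)$ be a finite or countable family of penalties, with positive weights $w_j$ summing to one. Let $\varphi_\tau$ be the $\mathrm N(0,\tau^2I_p)$ density, and fix $a\ge1/2$. For an index $j$ and two latent vectors $\beta_1,\beta_2\in\R^p$, put
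\[
\theta_i=\prox_{g_j}(\beta_i),\qquad u_i=\beta_i-\theta_i\quad(i=1,2),\qquad \theta=\frac{\theta_1+\theta_2}2 .
\]
The \emph{cross-gap prior} is the measure
\begin{equation}\label{eq:cross}
\Pi_0(j,d\beta_1,d\beta_2)=w_j^2\,\varphi_\tau(\beta_1-\theta_2)\,\varphi_\tau(\beta_2-\theta_1)\,
\exp\Bigl(-\frac{a}{\tau^2}\|\theta_1-\theta_2\|^2\Bigr)\,d\beta_1\,d\beta_2 .
\end{equation}
The likelihood is evaluated at $\theta$, and we also write $\Pi_0$ for the induced measure on $\theta$.

To explain the name, let $G_j$ be the gap of $g_j$. Since $G_j(\theta_i,u_i)=0$, the two crossed gaps sum to $(u_1-u_2)^\top(\theta_1-\theta_2)$. Expanding the squares shows that the density in \eqref{eq:cross} is proportional to
\[
w_j^2\exp\Bigl[-\frac1{\tau^2}\Bigl\{G_j(\theta_1,u_2)+G_j(\theta_2,u_1)+\tfrac12\|u_1\|^2+\tfrac12\|u_2\|^2+(1+a)\|\theta_1-\theta_2\|^2\Bigr\}\Bigr].
\]
Thus each dual variable certifies its own primal variable exactly, and the prior asks it to certify the other one approximately.

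\begin{remark}
The components of \eqref{eq:cross} are not normalized separately, so a hierarchical prior on the penalty brings in no unknown function of $j$. The total mass is finite when the domains of the $g_j$ lie in a common bounded set (Lemma~\ref{lem:mass}). Otherwise the prior may be improper. In all our theorems the posterior is proper almost surely.
\end{remark}

\begin{example}
For the single penalty $g=\tau\lambda\|\cdot\|_1$, the prior is a product over coordinates. In each coordinate it has an atom of mass $\Pr(|Z|\le\lambda)^2$ at $\theta_1=\theta_2=0$. On $\{\theta_1\theta_2>0\}$ it has density
\[
(2\pi\tau^2)^{-1}\exp\{-\lambda^2-(1+a)(\theta_1-\theta_2)^2/\tau^2\}.
\]
The remaining pieces have Gaussian decay in $|\theta_1|+|\theta_2|$. The $\ell_1$ norm therefore generates a spike-and-slab prior for $\theta$, with an asymptotically flat slab.
\end{example}

\subsection{Multiscale version}\label{sec:multi}
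When the likelihood is flat in some directions, it is preferable to have a prior of mass at most one. Fix an integer $m\ge1$ and let $\tau=n^{-1/2}$. Starting from $x_m=0$, draw successively
\[
b_k\sim\mathrm N(x_{k+1},4^k\tau^2I_p),\qquad x_k=\prox_{2^kg_j}(b_k),\qquad k=m-1,\ldots,0,
\]
and let $\Lambda_j$ be the law of $x_0$. Similar coarse-to-fine chains are used to sample from image denoisers \citep{kadkhodaie2021}. The \emph{multiscale prior} ties two such chains together:
\begin{equation}\label{eq:multi}
\Pi_0(j,d\theta_1,d\theta_2)=w_j^2\,e^{-n\|\theta_1-\theta_2\|^2}\Lambda_j(d\theta_1)\Lambda_j(d\theta_2),\qquad\theta=\frac{\theta_1+\theta_2}2 .
\end{equation}

\section{Posterior computation}
Call a penalty \emph{smooth} if its effective domain is open and it is twice continuously differentiable there. The proximal mapping of a smooth penalty has an explicit inverse. We can therefore take $\theta_i$ as the variable and compute $\beta_i$ from it. Related changes of variables appear in \citet{zhou2014} and \citet{cottom2026}.

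\begin{proposition}\label{prop:density}
(a) If every $g_j$ is smooth, then under \eqref{eq:cross} the triple $(j,\theta_1,\theta_2)$ has density
\[
w_j^2\,\varphi_\tau\{\theta_1-\theta_2+\nabla g_j(\theta_1)\}\,\varphi_\tau\{\theta_2-\theta_1+\nabla g_j(\theta_2)\}\,
e^{-a\|\theta_1-\theta_2\|^2/\tau^2}\prod_{i=1}^2\det\{I+\nabla^2g_j(\theta_i)\}
\]
for $\theta_1,\theta_2\in\dom g_j$. Likewise, the chain $(x_{m-1},\ldots,x_0)$ has density
\[
\prod_{k=0}^{m-1}\varphi_{2^k\tau}\{x_k-x_{k+1}+2^k\nabla g_j(x_k)\}\det\{I+2^k\nabla^2g_j(x_k)\}.
\]
(b) Let $g$ be any penalty, with gap $G$. Let $\tilde g$ be a smooth penalty such that $G\{\theta,\nabla\tilde g(\theta)\}\le\epsilon$ on $\dom\tilde g$. Then $\dom\tilde g\subseteq\dom g$, and $R_{\tilde g}(\theta_0;\tau)\le2R_g(\theta_0;\tau)+4\epsilon$ for all $\theta_0$ and $\tau$.
\end{proposition}

With $\epsilon=\tau^2$, replacing each penalty by such a surrogate changes the bounds below by a constant factor and a term of order $\tau^2$ ($m\tau^2$ for the multiscale prior). Standard smoothings supply the surrogates.

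\begin{example}
If $g\le\tilde g\le g+\epsilon$, then $g^*\le\tilde g^*+\epsilon$, so the condition in (b) holds. For the generalized and overlapping group lasso $g=\lambda\sum_{l=1}^d\|D_l\theta\|$, take $\tilde g=\lambda\sum_l(\|D_l\theta\|^2+\delta^2)^{1/2}$, with $\epsilon=\lambda d\delta$. For $\lambda$ times the nuclear norm of a $p_1\times p_2$ matrix, take $\tilde g=\lambda\tr(\theta^\top\theta+\delta^2I)^{1/2}$, with $\epsilon=\lambda p_2\delta$.
\end{example}

\begin{example}
Let $C=\{\theta:c_l(\theta)\ge0,\ l\le d\}$ be strictly feasible, with each $c_l$ concave and twice continuously differentiable. For $\tilde g=-\delta\sum_l\log c_l$, concavity gives $\nabla\tilde g(\theta)^\top(x-\theta)\le d\delta$ for all $x\in C$, so $\epsilon=d\delta$. For $d\times d$ positive semidefinite matrices, $-\delta\log\det\theta$ gives the same value. For a sum of penalties and constraints, one adds the surrogates, provided their domains intersect. The values of $\epsilon$ then add, because $(\sum_lg_l)^*(\sum_lu_l)\le\sum_lg_l^*(u_l)$.
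\end{example}

One evaluation of the cross-gap density needs two gradients and two determinants. It needs neither a proximal mapping nor a conjugate. Hamiltonian Monte Carlo can be applied to $(\theta_1,\theta_2)$, with Metropolis updates for $j$.

\section{Theory on posterior contraction rate}
\subsection{Identifiable models}
Let $\Theta\subseteq\R^p$ be closed and convex, with $\dom g_j\subseteq\Theta$ for every $j$. This can be arranged by adding $I_\Theta$ to each penalty. The data $Y$ have law $P_\theta$, with densities jointly measurable in $(\theta,Y)$. Independence is not assumed. We impose two conditions at $\theta_0\in\Theta$, with constants $L,b>0$ and $\xi\in(0,1)$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For all $\theta\in\Theta$, $\KL(P_{\theta_0},P_\theta)\le Ln\|\theta-\theta_0\|^2$.
\item For every $\theta'\in\Theta$, there is a test of $\theta_0$ against $\{\theta\in\Theta:\|\theta-\theta'\|\le\xi\|\theta'-\theta_0\|\}$ whose error probabilities are all at most $\exp(-bn\|\theta'-\theta_0\|^2)$.
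\end{enumerate}
Condition (ii) is the basic testing assumption of \citet{ghosal2007}. Neither condition involves the penalties.

\begin{theorem}\label{thm:main}
Assume (i) and (ii), and use the cross-gap prior with $\tau^2\ge48/(bn)$ and $a\ge109/\xi^2$. Then the posterior is proper almost surely, and
\[
\cE(\theta_0)\le\inf_j\Bigl\{2(1+2a+Ln\tau^2)\,R_{g_j}(\theta_0;\tau)+4\tau^2\log\frac5{w_j}\Bigr\}.
\]
\end{theorem}

At the smallest permitted $\tau$ and $a$, the leading constant depends only on $L/b$ and $\xi$. The exact noise level at which the denoising risk is computed is unimportant, because
\begin{equation}\label{eq:scale}
R_{cg}(\theta_0;c\tau)\le c^2R_g(\theta_0;\tau)\qquad(c\ge1).
\end{equation}

The proof compares the prior, near $\theta_0$, with the law of two independent denoising experiments at $\theta_0$. Because of the crossing, the noise of each experiment is multiplied only by the error of the other. The density ratio is therefore controlled by the sizes of the errors, whatever the dimension. Moreover, two independent draws rarely fall close together in a region where their law is diffuse. Most of the prior mass thus lies in a small number of balls, and these form the sieve.

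\subsection{Gaussian likelihood}
For the Gaussian likelihood, a direct argument gives numerical constants and allows misspecification.

\begin{theorem}\label{thm:gauss}
Let $Y=\theta_0+\sigma W$, where $\theta_0\in\R^p$ is arbitrary and $\E e^{v^\top W}\le e^{\|v\|^2/2}$ for all $v$. Use the $\mathrm N(\theta,\sigma^2I_p)$ likelihood and the cross-gap prior built from the penalties $8g_j$, with $\tau=8\sigma$ and $a=8$. Then the posterior is proper almost surely, and
\[
\cE(\theta_0)\le\inf_j\Bigl\{576\,R_{g_j}(\theta_0;\sigma)+35\,\sigma^2\log\frac1{w_j}\Bigr\}.
\]
\end{theorem}

This also covers prediction in linear regression with any design $X$ and any norm penalty $g_0$. Take $\theta$ to be the mean vector and $g(\theta)=\inf\{g_0(v):Xv=\theta\}$, so that $\prox_g(Y)$ is the vector of fitted values.

\begin{remark}\label{rem:any}
The proof of Theorem~\ref{thm:main} remains valid if the proximal mappings are replaced by arbitrary Borel maps $T_j:\R^p\to\Theta$, and $R_{g_j}$ by the denoising risk of $T_j$. In particular, it applies to solvers stopped early and to measurable projections onto nonconvex sets, a direction raised by \citet{duan2026}. Convexity of the penalties provides \eqref{eq:scale} and the explicit density.
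\end{remark}

\subsection{Models without identifiability}
Condition (ii) fails for singular designs and for overparametrized models. For such models we measure the error by the Hellinger distance, $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$.

\begin{theorem}\label{thm:multi}
Let $\Theta$ be as in Theorem~\ref{thm:main}, and let $Y_1,\ldots,Y_n$ be independent with density $p_{\theta_0}$, $\theta_0\in\Theta$. Suppose that $\KL(p_\theta,p_{\theta'})\le L\|\theta-\theta'\|^2$ on $\Theta$, where $L\ge1$. Under the multiscale prior \eqref{eq:multi},
\[
\E_{\theta_0}\!\int H^2(p_\theta,p_{\theta_0})\,\Pi(d\theta\mid Y)\le
800L\inf_j\Bigl\{(4m+L)R_{g_j}(\theta_0;n^{-1/2})+4^{1-m}\|\theta_0\|^2+\frac2n\log\frac5{w_j}\Bigr\}.
\]
\end{theorem}

Here the prior does not depend on any constant of the model. If $\|\theta_0\|$ is at most a fixed power of $n$, then $m$ of order $\log n$ makes the middle term at most $1/n$.

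\section{Applications}
\subsection{Unknown penalty level}
For a penalty $g$ and a point $\theta'$ with $\partial g(\theta')\neq\emptyset$, let
\[
D(\theta',\lambda)=\E\dist^2\{Z,\lambda\,\partial g(\theta')\}.
\]
Its infimum over $\lambda$ is the standard upper estimate of the statistical dimension of the descent cone of $g$ at $\theta'$ \citep{amelunxen2014}.

\begin{corollary}\label{cor:dim}
Assume (i) and (ii), and let $g$ be a penalty whose domain meets $\Theta$. Take $\tau^2=48/(bn)$, $a=109/\xi^2$, and $g_k=2^k\tau g+I_\Theta$ with $w_k\propto(|k|+3)^{-2}$ for $k\in\mathbb Z$. Then, with $C$ depending only on $(L,b,\xi)$,
\[
\cE(\theta_0)\le C\inf_{\theta'\in\Theta,\ \lambda>0}\Bigl\{\|\theta'-\theta_0\|^2+\frac{D(\theta',\lambda)+\log(4+|\log_2\lambda|)}n\Bigr\}.
\]
\end{corollary}

Known bounds on $D$ \citep{chandrasekaran2012,oymak2016,bellec2018} now translate into contraction rates. For $s,r,k\ge1$, and up to universal constants, they read as follows.
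\begin{center}
\begin{tabular}{llll}
\hline
Penalty & Structure of $\theta_0$ & $\lambda$ & $D(\theta_0,\lambda)$\\
\hline
$\ell_1$ norm & $s$ nonzero entries & $\{2\log(ep/s)\}^{1/2}$ & $s\log(ep/s)$\\
nuclear norm & $p_1\times p_2$, rank $r$ & $2(\sqrt{p_1}+\sqrt{p_2})$ & $r(p_1+p_2)$\\
monotone cone & $k$ constant pieces & $1$ & $k\log(ep/k)$\\
\hline
\end{tabular}
\end{center}
In each case $n\cE(\theta_0)$ is at most a constant times the last column. The prior uses no knowledge of $s$, $r$, $k$ or $\lambda$.

\subsection{Verification of the model conditions}
We use the test of Le Cam and Birg\'e \citep[Appendix D]{ghosal2017}. Given densities $q_0,q_1$ and $n$ independent observations, there is a test of $q_0$ against $\{q:H(q,q_1)\le H(q_0,q_1)/2\}$ with all error probabilities at most
\begin{equation}\label{eq:lecam}
\exp\{-nH^2(q_0,q_1)/8\}.
\end{equation}
Suppose that a single observation satisfies $H^2(p_\theta,p_{\theta'})\ge c\|\theta-\theta'\|^2$ and $\KL(p_\theta,p_{\theta'})\le L\|\theta-\theta'\|^2$ on $\Theta$. Since $H^2\le\KL$, conditions (i) and (ii) then hold with $b=c/8$ and $\xi=(c/L)^{1/2}/2$.

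\begin{example}[Regression with heavy-tailed covariates]
Let $y$ given $x$ have density $q_{x^\top\theta}$, and let $\Theta=\{\|\theta\|\le B\}$. Assume that $\KL(q_s,q_t)\le L(s-t)^2$ for all $s,t$, and that $H^2(q_s,q_t)\ge c_M(s-t)^2$ on each interval $[-M,M]$, with $c_M>0$. This covers logistic and probit regression, and linear regression with Gaussian or Student errors of known scale. For the covariates, assume only $\E xx^\top=I$ and $\E(x^\top v)^4\le\kappa\|v\|^4$.

Put $M^2=8\kappa B^2$. The event $\max(|x^\top\theta|,|x^\top\theta'|)>M$ has probability at most $1/(4\kappa)$. By the Cauchy--Schwarz inequality, it carries at most half of $\E\{x^\top(\theta-\theta')\}^2$. Hence $c=c_M/2$ works. Corollary~\ref{cor:dim} applies to every penalty and all $p$ and $n$, with a constant free of $p$.
\end{example}

\begin{example}[Structured covariance matrices]
Let $Y_i\sim\mathrm N(0,\theta)$ independently, with $\Theta=\{B^{-1}I\preceq\theta\preceq BI\}$ in the space of symmetric matrices with the Frobenius norm. The inequality $\mu-1-\log\mu\le(\mu-1)^2/\mu$ gives (i) with $L=B^4/2$.

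For (ii), put $\Delta=\theta'-\theta_0$ and reject when $\tr\{\Delta(n^{-1}\sum_iY_iY_i^\top-\theta_0)\}>\|\Delta\|^2/4$. With $\xi=1/2$, the mean of this statistic is zero under the null and at least $\|\Delta\|^2/2$ under the alternative. For symmetric $A\ne0$, a Gaussian quadratic form satisfies
\[
\Pr\bigl(Z^\top AZ-\tr A\ge2\|A\|\sqrt x+2\|A\|_{\mathrm{op}}\,x\bigr)\le e^{-x}
\]
\citep[Example 2.12]{boucheron2013}. Here $\|A\|\le B\|\Delta\|/\sqrt n$ and $\|A\|_{\mathrm{op}}\le B^2/n$, which gives $b=1/(256B^2)$. Any convex penalty can therefore be combined with positive definiteness, again with constants free of the dimension.
\end{example}

\section{Discussion}
The results reduce posterior contraction under a convex penalty to a Gaussian denoising calculation, and they do so with an explicit prior density. Several questions remain. First, the constants and the thresholds on $\tau$ and $a$ are conservative, and we have not studied their practical calibration. Second, an explicit density does not imply rapid mixing, and we make no claim about mixing times. Each determinant costs $O(p^3)$ operations unless the Hessian is sparse or otherwise structured. Third, contraction does not by itself give frequentist coverage of credible sets, which would need a separate analysis.

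\appendix
\bigskip
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proofs}
Throughout, $\ell(\theta)$ is the log likelihood ratio of $\theta$ to $\theta_0$, and $\cZ=\int e^{\ell}\,d\Pi_0$. Balls $B(x,r)$ are closed.

\subsection{Two facts about proximal mappings}
Both inequalities below are standard, and we include the short proofs.

\begin{lemma}\label{lem:prox}
Inequality \eqref{eq:scale} holds. Moreover, whenever $\partial g(\theta')\ne\emptyset$,
\[
R_g(\theta_0;\tau)\le\|\theta'-\theta_0\|^2+\E\dist^2\{\tau Z,\partial g(\theta')\}.
\]
\end{lemma}
\begin{proof}
Let $x=\prox_{cg}(\theta_0+cz)-\theta_0$ and $y=\prox_g(\theta_0+z)-\theta_0$. Then $z-x/c\in\partial g(\theta_0+x)$ and $z-y\in\partial g(\theta_0+y)$. Monotonicity of $\partial g$ gives $(cy-x)^\top(x-y)\ge0$. By the Cauchy--Schwarz inequality, $(\|x\|-\|y\|)(\|x\|-c\|y\|)\le0$. Thus $\|x\|\le c\|y\|$, which proves \eqref{eq:scale}.

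Next let $\hat\theta=\prox_g(\theta_0+\tau Z)$ and $v\in\partial g(\theta')$. Monotonicity gives
\[
2(\hat\theta-\theta_0)^\top(\hat\theta-\theta')\le2(\tau Z-v)^\top(\hat\theta-\theta')\le\|\tau Z-v\|^2+\|\hat\theta-\theta'\|^2 .
\]
The left side equals $\|\hat\theta-\theta_0\|^2+\|\hat\theta-\theta'\|^2-\|\theta'-\theta_0\|^2$. Minimize over $v$ and take expectations.
\end{proof}

\subsection{Local form of the cross-gap prior}
Fix $\theta_0$. Let $(J_1,Z_1)$ and $(J_2,Z_2)$ be independent, each with law $w\otimes\mathrm N(0,I_p)$. Write $\E_*$ for expectation over these variables only, and put
\[
h_i=\frac{\prox_{g_{J_i}}(\theta_0+\tau Z_i)-\theta_0}\tau,\qquad \bar h=\frac{h_1+h_2}2,\qquad S=\|h_1\|^2+\|h_2\|^2 .
\]
Substitute $\beta_i=\theta_0+\tau Z_i$ in \eqref{eq:cross}. For every Borel $f\ge0$, this gives
\begin{equation}\label{eq:local}
\begin{gathered}
\int f\,d\Pi_0=\E_*\bigl[1(J_1=J_2)\,e^F f(\theta_0+\tau\bar h)\bigr],\\
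F=Z_1^\top h_2+Z_2^\top h_1-\tfrac12S-a\|h_1-h_2\|^2 .
\end{gathered}
\end{equation}
Since $Z_1$ is independent of $h_2$, and $Z_2$ of $h_1$, for every real $q$ we have
\begin{equation}\label{eq:one}
\E_*\exp\bigl(qZ_1^\top h_2-\tfrac12q^2\|h_2\|^2\bigr)=\E_*\exp\bigl(qZ_2^\top h_1-\tfrac12q^2\|h_1\|^2\bigr)=1 .
\end{equation}

\begin{lemma}\label{lem:mass}
For $t>0$ and every Borel set $A\subseteq B(\theta_0,\tau t)$,
\[
\Pi_0(A)^3\le e^{6t^2}\,\E_*\Bigl[1_A(\theta_0+\tau\bar h)\exp\bigl\{-3(a-\tfrac12)\|h_1-h_2\|^2\bigr\}\Bigr].
\]
In particular, $\Pi_0\{B(\theta_0,\tau t)\}\le e^{2t^2}$.
\end{lemma}
\begin{proof}
Using $S=2\|\bar h\|^2+\frac12\|h_1-h_2\|^2$, write
\[
F=\bigl(Z_1^\top h_2-\tfrac32\|h_2\|^2\bigr)+\bigl(Z_2^\top h_1-\tfrac32\|h_1\|^2\bigr)+\bigl\{2\|\bar h\|^2-(a-\tfrac12)\|h_1-h_2\|^2\bigr\}.
\]
Drop $1(J_1=J_2)$ from \eqref{eq:local} and apply H\"older's inequality with exponents $(3,3,3)$, attaching $1_A$ to the third factor. The first two factors equal one by \eqref{eq:one}. In the third, $\|\bar h\|\le t$.
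\end{proof}

\subsection{A sieve from two independent draws}
\begin{lemma}\label{lem:sieve}
Let $X_1,X_2$ be independent with a common law $\mu$ on $\R^p$, let $\bar X=(X_1+X_2)/2$, and let $r,v>0$. There is a Borel set $\mathcal H$ with the following properties.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item Every subset of $\mathcal H$ is covered by at most $e^v$ balls of radius $3r$ with centers in that subset.
\item $\Pr(\bar X\notin\mathcal H,\ \|X_1-X_2\|\le r)\le e^{-v}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal H=\{x:\mu\{B(x,3r/2)\}>e^{-v}\}$. Points of $\mathcal H$ at mutual distances greater than $3r$ are the centers of disjoint balls of mass greater than $e^{-v}$, so there are at most $e^v$ of them. A maximal such collection within the given subset proves (a).

On the event in (b), $B(X_1,r)\subseteq B(\bar X,3r/2)$. The event therefore implies both $\mu\{B(X_1,r)\}\le e^{-v}$ and $X_2\in B(X_1,r)$. Conditioning on $X_1$ proves (b).
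\end{proof}

\subsection{From the sieve to the posterior risk}
The next lemma adapts the method of \citet{walker2007} and \citet{zhang2006} to unnormalized priors.

\begin{lemma}\label{lem:risk}
Let $Y\sim P_{\theta_0}$, let $\Pi_0$ be a measure on $\Theta$, and let $d:\Theta\to[0,\infty)$ be Borel, with $\Pi_0(d\le t)\le e^{2t^2}$ for $t\ge1$. Suppose that, for each $t\in\{2,4,8,\ldots\}$, the shell $\{t/2<d\le t\}$ has a Borel partition into
\begin{itemize}
\item one remainder set, of $\Pi_0$-mass at most $2e^{-t^2}$, and
\item at most $e^{9t^2}$ cells, each of which can be tested against $\theta_0$ with all error probabilities at most $e^{-12t^2}$.
\end{itemize}
Then $\cZ<\infty$ almost surely. If also $\E\log\cZ>-\infty$, then
\[
\E\int d(\theta)^2\,\Pi(d\theta\mid Y)\le4\log5-2\,\E\log\cZ .
\]
\end{lemma}
\begin{proof}
Put $N_A=\int_Ae^\ell\,d\Pi_0$, so that $\E N_A\le\Pi_0(A)$. If $A$ is a cell with test $\phi$, the Cauchy--Schwarz inequality and Fubini's theorem give
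\[
\E\sqrt{N_A}\le(\E\phi\;\E N_A)^{1/2}+[\E\{(1-\phi)N_A\}]^{1/2}\le2e^{-6t^2}\Pi_0(A)^{1/2}.
\]
Over the cells of one shell, $\sum_A\Pi_0(A)^{1/2}\le(e^{9t^2}e^{2t^2})^{1/2}$. Including the remainder, the sum of $\E\sqrt{N_A}$ over that shell is at most $(2+\sqrt2)e^{-t^2/2}$. The central set $\{d\le1\}$ has $\E\sqrt{N_A}\le e$.

Now let $A$ range over all these sets, which partition $\Theta$. Let $t_A$ be the outer radius of the shell containing $A$, with $t_A=1$ for the central set. Then $V=\sum_Ae^{t_A^2/4}\sqrt{N_A}$ satisfies
\[
\E V\le e^{5/4}+(2+\sqrt2)(e^{-1}+e^{-4}+e^{-16}+\cdots)<5 .
\]
Since $\sqrt\cZ\le V$, we have $\cZ<\infty$ almost surely. By Jensen's inequality and $x\le\sqrt x$ on $[0,1]$,
\[
\frac14\int d(\theta)^2\,\Pi(d\theta\mid Y)\le\log\sum_Ae^{t_A^2/4}\frac{N_A}\cZ\le\log V-\frac12\log\cZ .
\]
Take expectations and use $\E\log V\le\log5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
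\begin{proof}
We apply Lemma~\ref{lem:risk} with $d(\theta)=\|\theta-\theta_0\|/\tau$. Lemma~\ref{lem:mass} gives $\Pi_0(d\le t)\le e^{2t^2}$.

\smallskip\noindent\textbf{1. Partition the shells.}
Fix $t\in\{2,4,\ldots\}$. Apply Lemma~\ref{lem:sieve} to $X_i=\theta_0+\tau h_i$, with $r=\xi\tau t/6$ and $v=9t^2$. Let the remainder $A_0$ be the part of the shell outside $\mathcal H$. If $\|X_1-X_2\|>r$, then
\[
3(a-\tfrac12)\|h_1-h_2\|^2\ge3\cdot\frac{108}{\xi^2}\cdot\frac{\xi^2t^2}{36}=9t^2 .
\]
Split the expectation in Lemma~\ref{lem:mass} according to whether $\|X_1-X_2\|\le r$. Lemma~\ref{lem:sieve}(b) gives
\[
\Pi_0(A_0)^3\le e^{6t^2}\bigl(e^{-9t^2}+e^{-9t^2}\bigr),
\]
so $\Pi_0(A_0)\le2e^{-t^2}$.

The rest of the shell is covered by at most $e^{9t^2}$ balls of radius $3r=\xi\tau t/2$. Each center $\theta'$ lies in the shell, so $\|\theta'-\theta_0\|>\tau t/2$ and $3r\le\xi\|\theta'-\theta_0\|$. Condition (ii) provides a test for each ball, with errors at most $\exp(-bn\tau^2t^2/4)\le e^{-12t^2}$. Making the cover disjoint gives the cells.

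\smallskip\noindent\textbf{2. Lower bound the marginal likelihood.}
Fix $j$ and put $\rho^2=R_{g_j}(\theta_0;\tau)/\tau^2$, which is finite because proximal mappings are nonexpansive. Conditionally on $J_1=J_2=j$, the terms $Z_1^\top h_2$ and $Z_2^\top h_1$ have mean zero, and $S$ has mean $2\rho^2$. The means of $\|h_1-h_2\|^2$ and $\|\bar h\|^2$ are at most $2\rho^2$ and $\rho^2$. Restrict \eqref{eq:local} to this event, which has probability $w_j^2$. Jensen's inequality and (i) give
\[
\E\log\cZ\ge2\log w_j-(1+2a+Ln\tau^2)\rho^2 .
\]
Insert this in Lemma~\ref{lem:risk} and multiply by $\tau^2$.
\end{proof}

No property of the proximal mappings was used beyond measurability, range in $\Theta$, and finiteness of the risk for the chosen $j$. This justifies Remark~\ref{rem:any}.

\subsection{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Use \eqref{eq:local} with the penalties $8g_j$. Here $\ell=8W^\top\bar h-32\|\bar h\|^2$, and $32\|\bar h\|^2+8\|h_1-h_2\|^2=16S$. Therefore
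\begin{equation}\label{eq:total}
F+\ell=Z_1^\top h_2+Z_2^\top h_1+4W^\top(h_1+h_2)-\tfrac{33}2S .
\end{equation}
Let $\cZ'=\E_*[1(J_1=J_2)\exp(F+\ell+\frac{11}6S)]\ge\cZ$. Its exponent equals
\[
\bigl(Z_1^\top h_2-4\|h_2\|^2\bigr)+\bigl(Z_2^\top h_1-4\|h_1\|^2\bigr)+\sum_{i=1}^2\bigl(4W^\top h_i-\tfrac{32}3\|h_i\|^2\bigr).
\]
Drop the indicator and apply H\"older's inequality with exponents $(8,8,4/3)$. By \eqref{eq:one} and the independence of $h_1$ and $h_2$,
\[
\cZ'\le U^{3/2},\qquad U=\E_*\exp\bigl(\tfrac{16}3W^\top h_1-\tfrac{128}9\|h_1\|^2\bigr).
\]
The assumption on $W$ gives $\E U\le1$. Hence $0<\cZ<\infty$ almost surely, and $\E\log\cZ'\le0$.

The same assumption gives $\E W=0$. Write $R=R_{8g_j}(\theta_0;8\sigma)$. Jensen's inequality on $\{J_1=J_2=j\}$, applied to \eqref{eq:total}, yields $\E\log\cZ\ge2\log w_j-33R/\tau^2$. Jensen's inequality under the posterior then yields
\[
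\frac{11}6\,\E\int S\,d\Pi(\cdot\mid Y)\le\E\log\frac{\cZ'}\cZ\le\frac{33R}{\tau^2}+2\log\frac1{w_j}.
\]
Since $\|\theta-\theta_0\|^2\le\tau^2S/2$, we obtain $\cE(\theta_0)\le9R+\frac{384}{11}\sigma^2\log(1/w_j)$. Finally, $R\le64R_{g_j}(\theta_0;\sigma)$ by \eqref{eq:scale}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}
\begin{proof}
We apply Lemma~\ref{lem:risk} with $d(\theta)=\sqrt n\,H(p_\theta,p_{\theta_0})/(20\sqrt L)$. The prior has total mass at most one.

\smallskip\noindent\textbf{1. Partition the shells.}
Let $X_1,X_2$ be independent with law $\sum_jw_j\Lambda_j$. By \eqref{eq:multi},
\[
\Pi_0(A)\le\E\bigl[1_A(\bar X)\,e^{-n\|X_1-X_2\|^2}\bigr].
\]
Apply Lemma~\ref{lem:sieve} with $r=t/\sqrt n$ and $v=t^2$. The complement of $\mathcal H$ has prior mass at most $2e^{-t^2}$. The part of the shell inside $\mathcal H$ is covered by at most $e^{t^2}$ balls of radius $3r$. Each center $\theta'$ satisfies $H(p_{\theta'},p_{\theta_0})>10\sqrt L\,r$. Since $H^2\le\KL$, every $\theta\in\Theta$ in its ball satisfies
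\[
H(p_\theta,p_{\theta'})\le3\sqrt L\,r\le\tfrac12H(p_{\theta'},p_{\theta_0}).
\]
By \eqref{eq:lecam}, the ball has a test with errors at most $\exp(-100Lt^2/8)\le e^{-12t^2}$.

\smallskip\noindent\textbf{2. Lower bound the marginal likelihood.}
Fix $j$ and write $R=R_{g_j}(\theta_0;n^{-1/2})$. Let $P$ be the law of $(b_{m-1},\ldots,b_0)$ in Section~\ref{sec:multi}. Let $Q$ be the law under which the $b_k$ are independent $\mathrm N(\theta_0,4^kI_p/n)$ vectors. By \eqref{eq:scale}, $\E_Q\|x_k-\theta_0\|^2\le4^kR$ for $k<m$. The chain rule gives
\[
\KL(Q,P)=\sum_{k=0}^{m-1}\frac{n\,\E_Q\|x_{k+1}-\theta_0\|^2}{2\cdot4^k}\le2(m-1)nR+\frac n2\,4^{1-m}\|\theta_0\|^2 .
\]
Under $Q\otimes Q$, the means of $\|\theta_1-\theta_2\|^2$ and $\|\theta-\theta_0\|^2$ are at most $2R$ and $R$. Change the measure from $P\otimes P$ to $Q\otimes Q$ in the $j$th component of $\cZ$, and apply Jensen's inequality:
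\begin{align*}
-\E\log\cZ&\le2\log\frac1{w_j}+2\KL(Q,P)+(2+L)nR\\
&\le2\log\frac1{w_j}+(4m+L)nR+4^{1-m}n\|\theta_0\|^2 .
\end{align*}
Insert this in Lemma~\ref{lem:risk} and multiply by $400L/n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dim}}
\begin{proof}
Fix $\theta'$ and $\lambda$. Let $k=\lceil\log_2\lambda\rceil$ and $K=\partial g(\theta')$. Convexity gives $2^kK=\lambda K+(2^k-\lambda)K$, and $0\le2^k-\lambda\le\lambda$. Hence
\[
\dist(Z,2^kK)\le\dist(Z,\lambda K)+\dist(0,\lambda K).
\]
Jensen's inequality gives $\dist^2(0,\lambda K)\le D(\theta',\lambda)$, so $D(\theta',2^k)\le4D(\theta',\lambda)$. Since $\partial g_k(\theta')\supseteq2^k\tau K$, Lemma~\ref{lem:prox} yields
\[
R_{g_k}(\theta_0;\tau)\le\|\theta'-\theta_0\|^2+4\tau^2D(\theta',\lambda).
\]
Also $\sum_{l\in\mathbb Z}(|l|+3)^{-2}<1$, so $w_k\ge(4+|\log_2\lambda|)^{-2}$. Apply Theorem~\ref{thm:main}.
\end{proof}

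\subsection{Proof of Proposition~\ref{prop:density}}
\begin{proof}
For a smooth penalty $g$, we have $\theta=\prox_g(\beta)$ if and only if $\theta\in\dom g$ and $\beta=\theta+\nabla g(\theta)$. Thus $\theta\mapsto\theta+\nabla g(\theta)$ is a continuously differentiable bijection from $\dom g$ onto $\R^p$, with positive definite Jacobian $I+\nabla^2g$. Part (a) is the change-of-variables formula.

For (b), finiteness of the gap implies $\dom\tilde g\subseteq\dom g$. We then use the distance bound of \citet{duan2026}. Let $\theta=\prox_{\tilde g}(\beta)$, $u=\beta-\theta=\nabla\tilde g(\theta)$, and $f(z)=\frac12\|\beta-z\|^2+g(z)$. Since $g(z)\ge u^\top z-g^*(u)$, we have $\min f\ge f(\theta)-G(\theta,u)$. Strong convexity of $f$ gives $\|\theta-\prox_g(\beta)\|^2\le2\epsilon$, and the risk bound follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}
\begin{proof}
Write $Z=(Z',Z'')\in\R\times\R^{p-1}$. Since $C$ is a cone,
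\[
\|\prox_g(Z)\|=\sup\{Z^\top\theta:\theta\in C,\ \|\theta\|\le1\}\le|Z'|+\|Z''\|/p,
\]
so $R_g(0;1)\le3$.

The conjugate $g^*$ is the indicator of the polar cone $C^\circ$. Put $\alpha'=\alpha-s^{-2}\ge0$. The posterior on $C\times C^\circ$ is proportional to $\Psi(\theta)\,\mu(d\theta,du)$, where
\[
\Psi(\theta)=\exp\{Y^\top\theta-\tfrac12(1+s^{-2})\|\theta\|^2\},\qquad
\mu(d\theta,du)=\exp\{\alpha'u^\top\theta-\|u\|^2/(2s^2)\}\,d\theta\,du .
\]
Parametrize $\theta=t(1,x/p)$ and $u=(-r-\|v\|/p,\,v)$, with $t,r\ge0$, $\|x\|\le1$ and $v\in\R^{p-1}$. Then $-u^\top\theta=tr+t\|v\|y/p$, where $y=1-x^\top v/\|v\|$. The $t$-marginal of $\mu$ has density proportional to
\begin{align*}
M(t)=t^{p-1}\int e^{-\|v\|^2/(2s^2)}
&\Bigl[\int_0^\infty e^{-\alpha'tr-(r+\|v\|/p)^2/(2s^2)}\,dr\Bigr]\\
\times{}&\Bigl[\int_0^2e^{-\alpha't\|v\|y/p}\{y(2-y)\}^{p/2-1}\,dy\Bigr]dv .
\end{align*}
Substituting $r'=tr$ shows that $t$ times the first bracket is nondecreasing in $t$. Substituting $y'=ty$ shows the same for $t^{p/2}$ times the second. Hence $t^{2-p/2}M(t)$ is nondecreasing. For $0<\delta<1$ and $p\ge4$, this gives
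\[
\mu(t\le\delta\sqrt p)\le\delta^{p/2-1}\mu(t\le\sqrt p)\le\delta^{p/4}\mu(t\le\sqrt p).
\]
At $\theta_0=0$, the event $\|Y\|\le2\sqrt p$ has probability at least $3/4$. On this event, $e^{-4p}\le\Psi\le e^{3p}$ throughout $C\cap\{t\le\sqrt p\}$. Taking $\delta=e^{-32}$ gives $\Pi(t\le\delta\sqrt p\mid Y)\le e^{7p}e^{-8p}\le1/2$. Since $\|\theta\|\ge t$, we conclude that $\cE(0)\ge\frac38\delta^2p$.
\end{proof}

\end{document}
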